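\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\nolinenumbers
\hideLIPIcs

\newcommand{\A}{\mathcal{A}}
\newcommand{\arcs}{\hat{\mathcal{A}}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Max}{\mathcal{MAX}}
\newcommand{\Min}{\mathcal{MIN}}
\newcommand{\Rel}{\mathrm{Relax}}

\title{A Short Proof of the Linear Bound for ARRIVAL on Tree-like Multigraphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Graph algorithms analysis}
\keywords{Rotor walk, ARRIVAL, cycle pushing, tree-like multigraph, shortest paths}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{rotor walk}, each vertex of a directed graph sends a particle along its outgoing arcs in a fixed cyclic order, and \emph{ARRIVAL} asks at which sink the particle stops. The \emph{Destination Forest} answers this question for all starting vertices at once. Auger, Coucheney and Duhaz\'e showed that it can be computed with a linear number of arithmetic operations when the multigraph has the shape of a tree and every vertex can reach a sink.
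We give a short proof of this theorem, including its bound on the bit cost of the arithmetic. The numbers of turns that the rotors make during cycle pushing satisfy a shortest-path equation, and two sweeps of Bellman--Ford relaxation solve this equation on a tree. On the same graphs, the first sweep also leads to a solution of the one-player and two-player rotor games with sink values in $\{0,1\}$, again in a linear number of operations.
\end{abstract}

\section{Introduction}

\emph{Rotor routing} is a deterministic counterpart of the random walk, known in statistical physics as the \emph{Eulerian walkers} model~\cite{PDDK}. Its basic theory, and its links with sandpiles and spanning forests, are presented in~\cite{HLMPPW,GLPZ}.

The rule is as follows. Each vertex carries a pointer, its rotor, which designates one of its outgoing arcs. A particle leaves the vertex by that arc, and the rotor then advances to the next arc of a fixed cyclic order. The particle stops when it meets a sink, possibly after exponentially many moves.

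Predicting this sink is the ARRIVAL problem of Dohrau et al.~\cite{DGKMW}, who placed it in NP~$\cap$~co-NP. A subexponential algorithm was given in~\cite{GHH}, and a quasi-polynomial one for bounded treewidth in~\cite{Has}. A recent preprint of Fan and Kim~\cite{FK} gives a polynomial algorithm for all graphs, with $O(|V|^4|\A|)$ arithmetic operations for one starting vertex, where $V$ and $\A$ are the sets of vertices and arcs. Versions with players are studied in~\cite{FGMS}.

For \emph{tree-like multigraphs} in which every vertex can reach a sink, Auger, Coucheney and Duhaz\'e~\cite{ACD} proved that $O(|\A|)$ operations suffice to compute the Destination Forest, and hence to treat all starting vertices together. Ghorbani, Hoff and Mnich~\cite{GHM} later handled many particles on tree-like multigraphs in quasi-polynomial time. These more general results do not give the linear bound, and the proof of that bound in~\cite{ACD} is the only one we know.

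\paragraph*{Contributions and Organization of the Paper}

We give a simpler proof of the main theorem of~\cite{ACD}, called there the Complete Destination Algorithm, with both of its complexity bounds (\autoref{thm:main}).

The original proof attaches to each oriented edge a \emph{return flow}, defined by an auxiliary walk in a subtree. It relates return flows to the flows of actual walks and to the Destination Forest, accelerates a routine that simulates one rotor, and propagates return flows by two different procedures. We work instead with the number $n(u)$ of turns that the rotor of $u$ makes during cycle pushing. All cycles have length two, so two neighbours discard equally many arcs towards each other. This gives at once
\[
n(u)=\min_v f_{uv}(n(v))
\]
for explicit nondecreasing maps $f_{uv}$, where $v$ ranges over the out-neighbours of $u$, and the minimum is attained along the Destination Forest. That forest is therefore a shortest-path forest, and it is found by relaxing each edge once in each direction. The table compares the two proofs.

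\begin{center}
\small
\begin{tabular}{|l||l|l|}
\hline
 & Proof in~\cite{ACD} & This paper\\
\hline\hline
Unknowns & a return flow per oriented edge & an integer per vertex\\
Link with the forest & flows and last exits of walks & counting cycle pushes\\
Local step & accelerated revolving routine & one formula\\
Propagation & two procedures & the same update in both sweeps\\
\hline
\end{tabular}
\end{center}

\autoref{sec:defs} gives the definitions and, for completeness, proves two classical facts. \autoref{sec:balance} derives the equation. \autoref{sec:arrival} solves it and bounds the cost. The whole correctness proof consists of Lemmas~\ref{lem:balance}, \ref{lem:path} and~\ref{lem:correct}. Return flows appear only afterwards, because the bit bound of~\cite{ACD} is expressed with them. \autoref{sec:games}, which the main theorem does not need, treats the one-player and two-player games of~\cite{ACD} for a fixed starting vertex.

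Several ingredients come from earlier work. Traversing the tree twice and skipping full revolutions by a Euclidean division are from~\cite{ACD}, where cycles of length two are also used to obtain an invariant on the simple path. Monotone maps that convert crossing numbers of one edge into those of the next are familiar for rotor walks on trees: see the $U$-functions in~\cite{MO}, and also~\cite{AH}. The relaxation argument is the classical one for the Bellman--Ford algorithm~\cite{Bel}, with two sweeps as in Yen's variant~\cite{Yen}, and with functions on the arcs as in time-dependent routing~\cite{OR}. Our contribution is the reduction of cycle pushing to such a shortest-path problem.

\section{Basic Definitions}\label{sec:defs}

We follow the terminology of~\cite{ACD}.

\subsection{Directed Multigraphs}

Let $G$ be a finite directed multigraph without loops, with vertex set $V$ and arc set $\A$. We write $h(a)$ for the head of an arc $a$ and $d_u$ for the number of arcs leaving $u$. Paths and cycles do not repeat vertices.

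\begin{definition}[Tree-like Multigraph]
Let $\overline G$ be the simple undirected graph on $V$ in which two vertices are adjacent when some arc joins them. The multigraph $G$ is \emph{tree-like} if $\overline G$ is a tree.
\end{definition}

\subsection{Rotor Routing Mechanics}

In a \emph{rotor graph}, $V$ is split into two nonempty sets, the set $S_0$ of \emph{sinks} and the set $V_0$ of other vertices. Each $u\in V_0$ has a cyclic permutation $\theta_u$ of its outgoing arcs. The graph is \emph{stopping} if every vertex has a directed path to a sink. We denote by $\arcs$ the set of pairs $(u,v)$ such that $u\in V_0$ and some arc goes from $u$ to $v$. In~\cite{ACD} the sinks of a tree-like rotor graph are leaves, but we will not need this.

A \emph{configuration} $\rho$ selects an outgoing arc $\rho(u)$ at each $u\in V_0$. A path or cycle \emph{of $\rho$} is a directed path or cycle made of selected arcs. To \emph{turn} $u$ is to discard $\rho(u)$ and select $\theta_u(\rho(u))$ in its place.

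\begin{definition}[Rotor Walk]
A particle at $u\in V_0$ moves to $h(\rho(u))$, and then $u$ is turned. The \emph{rotor walk} from $u$ repeats this step until the particle is on a sink, called the \emph{exit sink} of $u$.
\end{definition}

ARRIVAL asks whether the exit sink of a given vertex is a given sink.

\subsection{Cycle Pushing}

\begin{definition}[Cycle Push]
To \emph{push} a cycle of a configuration is to turn each of its vertices once. A finite sequence of pushes is \emph{maximal} if its final configuration has no cycle.
\end{definition}

The two lemmas of this subsection are standard~\cite{HLMPPW,GLPZ}.

\begin{lemma}[Termination]\label{lem:finite}
In a stopping rotor graph, all rotor walks and all sequences of pushes are finite.
\end{lemma}

\begin{proof}
Otherwise the set $U\subseteq V_0$ of vertices turned infinitely often is nonempty. Every arc with tail in $U$ is used infinitely often, by the particle or in a pushed cycle, so its head is in $U$ too. Hence no sink can be reached from $U$, a contradiction.
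\end{proof}

\begin{definition}[Turn Counts and Destination Forest]
Take a maximal sequence of pushes from $\rho$ in a stopping rotor graph. The \emph{turn count} $n(u)$ is the number of times it turns $u$, with $n=0$ on sinks. Its final configuration is the \emph{Destination Forest} $D(\rho)$.
\end{definition}

Since $D(\rho)$ has no cycle, it contains a path from each vertex to a sink. It is known that $n$ and $D(\rho)$ do not depend on the sequence. We need not assume this: our arguments apply to any maximal sequence, and for tree-like multigraphs the independence follows from \autoref{lem:correct}.

The next lemma is Wilson's loop-erasure argument~\cite{Wil}. It serves only to translate between pushes and walks.

\begin{lemma}[Loop Erasure]\label{lem:walk}
In a stopping rotor graph, let $\rho$ be a configuration and $u\in V_0$. For some maximal sequence of pushes, the rotor walk from $u$ leaves $u$ exactly $n(u)+1$ times and stops at the end of the path of $D(\rho)$ from $u$.
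\end{lemma}

\begin{proof}
During the walk, we maintain a configuration $\rho'$ obtained from $\rho$ by pushes, and a path $\pi$ of $\rho'$ from $u$ to the particle. The invariant is that the turns made by the walk are those made by these pushes, plus one at each vertex of $\pi$ other than the last. Initially $\rho'=\rho$ and $\pi=(u)$. By the invariant, the particle leaves the last vertex $w$ of $\pi$ by the arc $\rho'(w)$. If this arc leads outside $\pi$, append it to $\pi$. Otherwise it closes a cycle of $\rho'$, which we push and erase from $\pi$. Both operations preserve the invariant.

When the walk stops, $\pi$ joins $u$ to its exit sink, so no further push can turn a vertex of $\pi$. Any maximal continuation of the pushes has the required properties.
\end{proof}

\section{Tree-like Multigraphs: the Balance Equation}\label{sec:balance}

From now on, $G$ is a stopping tree-like rotor graph with a configuration $\rho$. The only consequence of the tree shape used in this section is that \emph{every directed cycle has length two}. This property survives the deletion of arcs.

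For $u\in V_0$ and $j\ge0$, the arc at \emph{position} $j$ of $u$ is $a_u(j)=\theta_u^j(\rho(u))$. In particular $D(\rho)(u)=a_u(n(u))$. A position \emph{points to} the head of its arc.

\begin{definition}[Transfer Map]
For neighbours $u$ and $v$, let $N_{uv}(j)$ be the number of positions of $u$ that are smaller than $j$ and point to $v$, with $N_{uv}=0$ if $u$ is a sink. For $(u,v)\in\arcs$, let $P_{uv}(0)<P_{uv}(1)<\cdots$ be the positions of $u$ that point to $v$. The \emph{transfer map} of $(u,v)$ is
\[
f_{uv}=P_{uv}\circ N_{vu}.
\]
\end{definition}

All these maps are nondecreasing. Moreover $N_{uv}(P_{uv}(k))=k$, and $P_{uv}(N_{uv}(j))$ is the first position of $u$, from $j$ onwards, that points to $v$.

\begin{lemma}[Balance]\label{lem:balance}
For every $(u,v)\in\arcs$,
\begin{equation}\label{eq:balance}
N_{uv}(n(u))=N_{vu}(n(v)).
\end{equation}
Consequently $n(u)\le f_{uv}(n(v))$, with equality if and only if $D(\rho)(u)$ has head $v$.
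\end{lemma}

\begin{proof}
The left side of~\eqref{eq:balance} counts the pushes that discard an arc from $u$ to $v$, and the right side those that discard an arc from $v$ to $u$. Since cycles have length two, these are the same pushes. Hence $f_{uv}(n(v))=P_{uv}(N_{uv}(n(u)))$, which is the first position of $u$, from $n(u)$ onwards, that points to $v$.
\end{proof}

\section{ARRIVAL for Tree-like Multigraphs}\label{sec:arrival}

\subsection{Two Sweeps}

\autoref{lem:balance} says that $n$ behaves like a distance to the sinks, and Algorithm~\ref{alg:sweeps} computes it as one. Root the tree $\overline G$ at any vertex and write $p(v)$ for the parent of $v$. Every vertex has a \emph{label} $x(u)$, which is updated by the operation
\[
\Rel(u,v):\qquad x(u)\gets\min\bigl\{x(u),\,f_{uv}(x(v))\bigr\}.
\]
The call is skipped if $(u,v)\notin\arcs$ or $x(v)=+\infty$.

\begin{algorithm}[ht]
\caption{Two Sweeps}\label{alg:sweeps}
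\DontPrintSemicolon
$x\gets0$ on $S_0$ and $x\gets+\infty$ on $V_0$\;
\lFor{each non-root vertex $v$, children before parents}{$\Rel(p(v),v)$}
\lFor{each non-root vertex $v$, parents before children}{$\Rel(v,p(v))$}
\Return{the arcs $a_u(x(u))$ for $u\in V_0$}
\end{algorithm}

\begin{lemma}[Relaxation along a Path]\label{lem:path}
Let $u_0,\dots,u_\ell$ be a directed path whose only sink is $u_\ell$. Put $y_\ell=0$ and $y_i=f_{u_iu_{i+1}}(y_{i+1})$ for $i<\ell$. Then $x(u_{i+1})\le y_{i+1}$ just before the call $\Rel(u_i,u_{i+1})$, and $x(u_i)\le y_i$ from that call on.
\end{lemma}

\begin{proof}
A path in a rooted tree first climbs and then descends, where either part may be empty. The first sweep relaxes the descending part from the bottom up, and the second relaxes the climbing part from the top down. So the pairs $(u_i,u_{i+1})$ are relaxed in order of decreasing $i$. The claim follows by induction in this order, because labels never increase and transfer maps are nondecreasing.
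\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
We have $x\ge n$ throughout Algorithm~\ref{alg:sweeps}, and $x=n$ at the end. Hence the algorithm returns $D(\rho)$.
\end{lemma}

\begin{proof}
Initially $x\ge n$. Each call preserves this, since $f_{uv}(x(v))\ge f_{uv}(n(v))\ge n(u)$ by \autoref{lem:balance}. Now apply \autoref{lem:path} to the path of $D(\rho)$ from any $u\in V_0$ to a sink. The equality case of \autoref{lem:balance} gives $y_i=n(u_i)$ for all $i$, so $x(u)\le n(u)$ at the end.
\end{proof}

\begin{example}
Take the path $s,u,v,w,s'$ with sinks $s$ and $s'$, rooted at $s$. Let one revolution of the rotors point to $(v,v,s)$ at $u$, to $(w,u)$ at $v$, and to $(v,v,v,s')$ at $w$. The first sweep sets
\[
x(w)=P_{ws'}(0)=3,\qquad x(v)=P_{vw}(3)=6,\qquad x(u)=P_{uv}(3)=4.
\]
The second sweep lowers $x(u)$ to $P_{us}(0)=2$ and $x(v)$ to $P_{vu}(2)=5$. It keeps $x(w)=3$, since $P_{wv}(3)=4$. The forest consists of $v\to u\to s$ and $w\to s'$, which is indeed the result of pushing the cycles $vw,uv,vw,uv,vw$.
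\end{example}

\subsection{Complexity}

To state the bit bound of~\cite{ACD}, we recall its parameter.

\begin{definition}[Return Flow~\cite{ACD}]
For $(u,v)\in\arcs$, let $G_{uv}$ be obtained from $G$ by deleting all arcs leaving $u$ except one with head $v$. The rotors other than $u$ start as in $\rho$. The \emph{return flow} $r_\rho(u,v)$ is the number of times, possibly infinite, that the rotor walk from $u$ in $G_{uv}$ leaves $u$. The largest finite return flow is denoted by $\rmax$.
\end{definition}

\begin{lemma}[Size of the Numbers]\label{lem:size}
In every call $\Rel(u,v)$ that is not skipped, $N_{vu}(x(v))<\rmax$.
\end{lemma}

\begin{proof}
We use induction on the calls. Suppose first that some directed path from $v$ to a sink avoids $u$. Then $G_{uv}$ is stopping. Let $n'$ be its turn counts for the sequence that \autoref{lem:walk} provides for $u$. The path from $u$ in its Destination Forest starts with $(u,v)$, and its later pairs have the same transfer maps in $G_{uv}$ as in $G$. Lemmas~\ref{lem:balance} and~\ref{lem:path} thus give $x(v)\le n'(v)$ at the time of the call. By~\eqref{eq:balance} in $G_{uv}$, where all positions of $u$ point to $v$,
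\[
N_{vu}(x(v))\le N_{vu}(n'(v))=n'(u)=r_\rho(u,v)-1<\rmax .
\]

Otherwise, every directed path from $v$ to a sink starts with $(v,u)$. A vertex of $V_0$ gets its first finite label from an out-neighbour that had one earlier, and following these neighbours from $v$ traces a directed path to a sink. So an earlier call $\Rel(v,u)$ set $x(v)=P_{vu}(k)$, with $k<\rmax$ by induction. From then on $N_{vu}(x(v))\le k$.
\end{proof}

We use the two cost measures of~\cite{ACD}. In both of them, traversing the graph takes linear time.
\begin{itemize}
\item In the \emph{unit-cost} measure, an arithmetic operation takes constant time.
\item In the \emph{bit-cost} measure, it is charged its time on a Turing machine. We write $c(a,b)$ for the time needed to divide an integer at most $a$ by an integer at most $b$. This includes reading the operands, so it also bounds, up to a constant factor, the time of an addition or comparison of such integers.
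\end{itemize}

\begin{theorem}[Auger, Coucheney and Duhaz\'e]\label{thm:main}
For a stopping tree-like rotor graph and a configuration $\rho$, the Destination Forest $D(\rho)$ and the exit sinks of all vertices can be computed in time $O(|\A|)$ in the unit-cost measure, and in time $O(|\A|\cdot c(\rmax,|\A|))$ in the bit-cost measure.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:sweeps} returns $D(\rho)$ by \autoref{lem:correct}. By \autoref{lem:walk}, a backward search of $D(\rho)$ from the sinks then gives all exit sinks. It remains to count operations.

One revolution of each rotor yields the increasing lists $L_{uv}$ of the positions smaller than $d_u$ that point to $v$. Their total length is at most $|\A|$. For $v\in V_0$, store a finite label $x(v)=qd_v+i$, where $0\le i<d_v$, as the pair $(q,i)$. Labels are then compared lexicographically, and $a_v(x(v))=a_v(i)$.

In a call $\Rel(u,v)$, the integer $k=N_{vu}(x(v))$ is $0$ if $(v,u)\notin\arcs$. Otherwise it is obtained by scanning $L_{vu}$, adding $q+1$ for each entry smaller than $i$ and $q$ for each other entry. A Euclidean division $k=q'|L_{uv}|+i'$ then gives $P_{uv}(k)$ as the pair $(q',L_{uv}[i'])$, where lists are indexed from $0$.

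Each ordered pair is relaxed at most once, and $|V|\le|\A|+1$. So there are $O(|\A|)$ additions and comparisons, and fewer than $2|V|$ divisions. This proves the first bound. By \autoref{lem:size}, all the integers $k,q,q'$ are smaller than $\rmax$, while the divisors, indices and list entries are at most $|\A|$. This proves the second.
\end{proof}

\begin{remark}
We have $f_{uv}(j)+1\le d_u(j+1)$. The first finite label of a vertex is therefore smaller than the product of the outdegrees along a path, and hence smaller than $2^{|\A|}$. So all numbers have $O(|\A|)$ bits, and schoolbook arithmetic gives the bit cost $O(|\A|^2\log|\A|)$ also noted in~\cite{ACD}.
\end{remark}

\section{One-player and Two-player Rotor Games}\label{sec:games}

In a \emph{rotor game}~\cite{ACD}, every sink has a value and a starting vertex $u_0\in V_0$ is fixed. Players $\Max$ and $\Min$ own disjoint subsets of $V_0$. A \emph{strategy} chooses the initial arcs at the vertices of a player, and the other initial arcs are given. The \emph{outcome} is the value of the exit sink of $u_0$, which $\Max$ maximizes and $\Min$ minimizes. An \emph{equilibrium} is a pair of strategies from which neither player gains by deviating alone, and its outcome is the \emph{value} of the game. In the one-player game, $\Min$ owns no vertex. The graph is still stopping and tree-like.

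\subsection{Binary Values}

Let the values be in $\{0,1\}$. Root the tree at $u_0$ and, for a given configuration, let $x$ denote the labels after the first sweep. A child $w$ of $v$ is \emph{active} if $(v,w)\in\arcs$ and $x(w)$ is finite. This does not depend on the configuration. If $v$ has an active child, then
\begin{equation}\label{eq:up}
x(v)=\min_{w\text{ active}}P_{vw}(k_w),\qquad\text{where } k_w=N_{w\,p(w)}(x(w)).
\end{equation}
There are no ties, since a position points to only one vertex. Let $b_v=b_w$ for the child $w$ that attains the minimum, and let $b_s$ be the value of $s$ for a sink $s$.

The path of the Destination Forest from $u_0$ only descends. By Lemmas~\ref{lem:balance}, \ref{lem:path} and~\ref{lem:correct}, the first sweep already gives $x=n$ along it. So the minimizing children follow this path, and $b_{u_0}$ is the outcome.

When $x(v)$ is finite, call $(k_v,b_v)$ the \emph{message} of $v$, with $k_{u_0}=0$. We order pairs by
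\[
(0,0)<(1,0)<(2,0)<\cdots<(2,1)<(1,1)<(0,1).
\]
This is the preference behind the optimal return flows of~\cite{ACD}.

\begin{lemma}[Monotonicity]\label{lem:mono}
For a fixed initial arc at $v$, the message of $v$ is a nondecreasing function of the messages of its active children.
\end{lemma}

\begin{proof}
The order is that of the real numbers $(2b-1)/(k+1)$. The message of $v$ is obtained in three steps. First apply $P_{vw}$ to the first coordinate of the message of each active child $w$. Then keep the pair of largest absolute value. Finally apply $N_{v\,p(v)}$, or the zero map at the root, to its first coordinate.

The first and last steps preserve the order, because these maps are nondecreasing. The middle step is nondecreasing in each argument $s$: if $t$ has the largest absolute value among the other arguments, the result is $t$ for $|s|<|t|$ and $s$ for $|s|>|t|$.
\end{proof}

\begin{theorem}[Binary Games, after~\cite{ACD}]\label{thm:games}
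A rotor game on a stopping tree-like rotor graph with values in $\{0,1\}$ has an equilibrium. One can be computed, together with the value, by $O(|\A|)$ arithmetic operations on integers of magnitude $O(|\A|\,\rmax)$, where $\rmax$ refers to the equilibrium configuration.
\end{theorem}

\begin{proof}
Treat children before parents. At a vertex of $\Max$ (resp.\ $\Min$) that has an active child, choose an initial arc that gives the largest (resp.\ smallest) message. Make the remaining choices arbitrarily.

Suppose that $\Min$ alone deviates. By induction from the leaves, no message decreases. Indeed, with the children's messages held fixed, a new arc at a vertex of $\Min$ cannot lower its message, and by \autoref{lem:mono} raising the children's messages afterwards cannot lower it either. So the outcome does not decrease. The argument for $\Max$ is symmetric, and we have an equilibrium.

It remains to try all $d_v$ initial arcs of $v$ in $O(d_v)$ operations. Number the positions of $v$ from any fixed arc. If the rotor starts at position $i<d_v$, the minimum in~\eqref{eq:up} is reached at position
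\[
e(i)=\min_{w\text{ active}}P_{vw}\bigl(N_{vw}(i)+k_w\bigr).
\]
For $0\le j<2d_v$, put $g(j)=P_{vw}(N_{vw}(j)+k_w)$ if $j$ points to an active child $w$, and $g(j)=+\infty$ otherwise. For $j\ge i$ we have $N_{vw}(j)\ge N_{vw}(i)$, with equality at the first such $j$ that points to $w$. Hence
\[
e(i)=\min_{i\le j<2d_v}g(j).
\]
A forward scan, with one counter per child and the lists $L_{vw}$, computes $g$. A backward scan then computes all $e(i)$ and the children that attain them. For $v\ne u_0$, the first coordinate of the message is $N_{v\,p(v)}(e(i))-N_{v\,p(v)}(i)$. It costs $O(1)$ operations once $N_{v\,p(v)}$ is tabulated over one revolution.

Finally, \autoref{lem:size} for the chosen configuration gives $k_w<\rmax$ for all active $w$. So every finite $g(j)$, and with it every first coordinate computed at $v$, is smaller than $d_v(\rmax+2)$.
\end{proof}

\subsection{Integer Values}

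As in~\cite{ACD}, integer values are handled by bisection, at the price of a logarithmic factor. The full version of~\cite{ACD} asks how to obtain an equilibrium once the value is known. It suffices to use two thresholds.

\begin{corollary}
In a rotor game with integer values on a stopping tree-like rotor graph, an equilibrium and the value can be computed with $O(|\A|\log(1+|S_0|))$ arithmetic operations.
\end{corollary}

\begin{proof}
Give value $1$ to the sinks of value at least $\nu$, and $0$ to the others. \autoref{thm:games} then yields either a strategy of $\Max$ that guarantees an outcome at least $\nu$, or a strategy of $\Min$ that guarantees an outcome smaller than $\nu$. By bisection over the sorted sink values, find the largest $\nu$ that $\Max$ can guarantee. The strategy of $\Max$ for the threshold $\nu$ and the strategy of $\Min$ for the threshold $\nu+1$ form an equilibrium with outcome $\nu$.
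\end{proof}

\section*{Future Work}

When longer cycles are present, the arcs discarded by pushes still form a circulation, but it need not be balanced on each edge, and~\eqref{eq:balance} can fail. It would be interesting to know which other classes of graphs admit a local equation that leads to a linear algorithm. Another question is whether the logarithmic factor can be removed for two-player games with integer values.

\end{document}
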